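\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\tp}{\hat t_{\mathrm{pilot}}}

\title{An elementary proof of asymptotic normality\\ in block sparsity estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The block sparsity of an unknown signal can be estimated from noisy $\alpha$-stable random projections by evaluating their empirical characteristic function at a frequency chosen from the data. Zhou and Yu, building on work of Lopes, showed that this estimator is asymptotically normal. Because the frequency is random, the existing proof relies on a functional central limit theorem. In this paper, we give a short self-contained proof. An identity for the Gamma distribution turns the random frequency into a shift of a fixed kernel, and H\"older's inequality then leaves only a moment bound at one non-random point. The only central limit theorem needed is the one for bounded real random variables. The proof covers every $\alpha\in(0,2]$ and requires only that the noise have a moment of some positive order.
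\end{abstract}

\section{Introduction}

Compressive sensing (CS) studies the recovery of a signal $\x\in\mathbb{R}^N$ from measurements
\begin{align}
\mathbf{y}=A\x+\sigma\boldsymbol{\varepsilon},
\end{align}
where $A\in\mathbb{R}^{n\times N}$ has far fewer rows than columns and $\sigma\boldsymbol{\varepsilon}$ is noise, see \cite{fr}. If the non-zero entries of $\x$ lie in a few blocks, recovery algorithms can exploit this structure \cite{em}. Their guarantees depend on the number of active blocks, which is seldom available in advance.

Lopes \cite{l1,l2} proposed to estimate a soft measure of sparsity from stable random projections. In \cite{l2} he constructed an estimator from the empirical characteristic function and proved a central limit theorem (CLT) that allows a data-dependent frequency. Zhou and Yu \cite{zy} extended the method to block sparsity by means of isotropic stable vectors, and Wang, Zhou and Yu \cite{wzy} adapted it to complex signals. The main result of \cite{zy} is its Theorem 1, a CLT for the estimator of a mixed norm, from which the CLT for block sparsity (Theorem 2 there) follows. For the proofs of both, \cite{zy} refers to \cite{l2}.

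\subsection{Motivations}

At a fixed frequency, the estimator is a smooth function of an average of bounded variables, and its asymptotic normality is immediate. The difficulty is that the frequency may be an arbitrary function of the same data and may converge arbitrarily slowly. Differentiating in the frequency multiplies each summand by an observation, which has infinite variance when $\alpha<2$. We know of two established ways around this.
\begin{enumerate}[(a)]
\item The proof in \cite{l2} shows that the empirical characteristic process converges weakly in a space of continuous functions. It compares the process uniformly with one built from a fixed law, checks that the Gaussian limit has continuous paths, and invokes a theorem of Marcus \cite{m} (see also \cite{y}). The functional limit is then transferred to the estimator.
\item The map $u\mapsto\cos(uY)$ is H\"older continuous of a small order, with a square integrable constant, whenever $Y$ has a moment of positive order. One can therefore quote the Jain--Marcus theorem \cite{jm} or a bracketing CLT, in a version for triangular arrays \cite[Section 2.11]{vw}. The standard proofs of these results combine symmetrization or truncation with maximal inequalities and chaining.
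\end{enumerate}
In both cases the hard step lies inside a general theorem on stochastic processes. Our aim is to carry out this step by a direct calculation.

\subsection{Contributions}

First, we prove the main theorem of \cite{zy} without weak convergence of processes, Gaussian process theory, symmetrization, nets or chaining. The idea is to take a derivative of small order $b>0$ in the frequency, which costs only a factor of size $|Y|^b$. Concretely, if $g$ is the Gamma density with shape $b$, then
\begin{align}
e^{\ii uy}=\int_{\mathbb{R}}(1-\ii y)^b e^{\ii sy}\,g(s-u)\,ds. \label{idea}
\end{align}
On the right-hand side, the frequency $u$ and the observation $y$ appear in different factors. H\"older's inequality separates them, so the dependence of the frequency on the data plays no role.

Second, the argument needs fewer assumptions. The finite mean of the noise in \cite{zy} is replaced by a moment of any positive order, and no condition is placed on the zero set of its characteristic function. We also derive the confidence intervals in full, and give a short proof of a sharper form of Theorem 3 in \cite{zy}.

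The ingredients have precedents. The estimator and its reduction to a rescaled empirical characteristic function come from \cite{l2,zy}. The continuity of fractional integrals of functions with a high enough integrable power goes back to Hardy and Littlewood \cite{hl}. Factoring a random path through a fractional integral was used by Garling \cite{g} for partial sum processes, and it is the factorization method of Da Prato, Kwapie\'n and Zabczyk \cite{dkz} for stochastic convolutions. Our moment bound uses a crude form of a self-normalized inequality of Delyon \cite{d}. It takes the place of a type 2 inequality, a tool that Zinn \cite{z} applied to the Jain--Marcus theorem. What we add is the combination of these ideas through (\ref{idea}), which we have not seen used for this problem.

\subsection{Organization and Notations}

Section 2 recalls the block sparsity measure. Section 3 describes the estimators and states the results, and Section 4 concludes. The proofs are collected in the Appendix.

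Vectors are written in boldface, $\ii$ is the imaginary unit, and complex powers use the principal branch. We write $\pto$ and $\dto$ for convergence in probability and in distribution, and $O_p(1)$ for a sequence that is bounded in probability. The $(1-\beta/2)$-quantile of $N(0,1)$ is $z_{1-\beta/2}$. A positive number divided by zero is read as $\infty$.

\section{Block Sparsity Measures}

Let $\x\in\mathbb{R}^N\setminus\{\mathbf{0}\}$ be divided into blocks $\x[1],\dots,\x[p]$ of lengths $d_1,\dots,d_p$. Write $\norm{\x}_{2,0}$ for the number of non-zero blocks, and put $\norm{\x}_{2,\alpha}=(\sum_{j=1}^p\norm{\x[j]}_2^\alpha)^{1/\alpha}$ for $\alpha>0$.

\begin{definition}[\cite{zy}]
For $\alpha\in(0,\infty)\setminus\{1\}$, the soft block sparsity of $\x$ is
\begin{align}
k_\alpha(\x)=\left(\frac{\norm{\x}_{2,\alpha}}{\norm{\x}_{2,1}}\right)^{\frac{\alpha}{1-\alpha}}.
\end{align}
\end{definition}

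For blocks of length one, this is the measure of \cite{l2}. To estimate it, it suffices to estimate $\norm{\x}_{2,\alpha}^\alpha$ and $\norm{\x}_{2,1}$.

\section{Block Sparsity Estimation}

\subsection{Multivariate Isotropic Stable Distribution}

\begin{definition}
Let $\alpha\in(0,2]$ and $\gamma>0$. For a random vector $\mathbf{v}$ in $\mathbb{R}^d$, we write $\mathbf{v}\sim S(d,\alpha,\gamma)$ if $E\exp(\ii\langle\mathbf{u},\mathbf{v}\rangle)=\exp(-\gamma^\alpha\norm{\mathbf{u}}_2^\alpha)$ for all $\mathbf{u}\in\mathbb{R}^d$.
\end{definition}

\begin{remark}\label{r:mix}
The law $S(1,\alpha,1)$ is that of $D^{1/2}\xi$, where $\xi\sim N(0,1)$ and $D>0$ is independent of $\xi$, see \cite[Proposition 1.3.1]{st}; for $\alpha=2$ take $D=2$. It therefore has an everywhere positive density. We use this fact only to show that a median is unique in Corollary \ref{c:main}.
\end{remark}

\subsection{Estimation Procedure}

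Fix $\alpha\in(0,2]$. We observe $n=n_\alpha$ measurements
\begin{align}
y_i=\sum_{j=1}^p\langle\mathbf{a}_{ij},\x[j]\rangle+\sigma\varepsilon_i,\qquad i=1,\dots,n,
\end{align}
where the vectors $\mathbf{a}_{ij}\sim S(d_j,\alpha,\gamma_\alpha)$ are independent and $\sigma\geq0$ is known. Limits are taken along any sequence of such models with $n\to\infty$. The signal, its dimension, its blocks, $\sigma$ and $\gamma_\alpha$ may all vary, subject to the following assumptions.
\begin{enumerate}
\item[(A1)] The $\varepsilon_i$ are independent and identically distributed (i.i.d.), and independent of the $\mathbf{a}_{ij}$. They have a fixed symmetric law with known characteristic function $\varphi_0$, and $E|\varepsilon_1|^r<\infty$ for some $r>0$.
\item[(A2)] The ratio $\rho_{\alpha,n}=\sigma/(\gamma_\alpha\norm{\x}_{2,\alpha})$ converges to some $\rho_\alpha\in[0,\infty)$.
\end{enumerate}
This includes the setting of \cite{zy}, where $r=1$, the ratio is a constant and $(n,N)\to\infty$.

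It is convenient to rescale the measurements as
\begin{align}
Y_i=\frac{y_i}{\gamma_\alpha\norm{\x}_{2,\alpha}}=S_i+\rho_{\alpha,n}\varepsilon_i. \label{scaled}
\end{align}
By independence of the $\mathbf{a}_{ij}$,
\[
Ee^{\ii uS_i}=\prod_{j=1}^p\exp\left(-|u|^\alpha\frac{\norm{\x[j]}_2^\alpha}{\norm{\x}_{2,\alpha}^\alpha}\right)=e^{-|u|^\alpha}.
\]
Thus $S_i\sim S(1,\alpha,1)$. Since $\varphi_0$ is real and even, $Y_i$ has the characteristic function
\begin{align}
\psi_n(u)=E\cos(uY_i)=e^{-|u|^\alpha}\varphi_0(\rho_{\alpha,n}u). \label{cf}
\end{align}
The estimator of $\norm{\x}_{2,\alpha}^\alpha$ in \cite{zy} inverts this formula:
\begin{align}
\hat v_\alpha(t)=-\frac{1}{\gamma_\alpha^\alpha|t|^\alpha}\ln\left|\frac{n^{-1}\sum_{i=1}^n\cos(ty_i)}{\varphi_0(\sigma t)}\right|. \label{est}
\end{align}
Each statistic below is well defined with probability tending to one, and may be given any value otherwise.

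\subsection{Asymptotic Properties}

The following lemma deals with the randomness of the frequency.

\begin{lemma}\label{l:key}
For each $n$, let $Y_1,\dots,Y_n$ be i.i.d.\ real random variables whose law may depend on $n$. Suppose that $\sup_nE|Y_1|^r<\infty$ for some $r>0$, and define the random function
\begin{align}
Z_n(u)=\frac{1}{\sqrt n}\sum_{i=1}^n\big(\cos(uY_i)-E\cos(uY_i)\big),\qquad u\in\mathbb{R}.
\end{align}
If $u_n$ are any random variables with $u_n\pto c$ for a constant $c\in\mathbb{R}$, then $Z_n(u_n)-Z_n(c)\pto0$.
\end{lemma}

Together with the scalar CLT, it yields the main theorem, which is Theorem 1 of \cite{zy} under the weaker assumptions above.

\begin{theorem}\label{t:main}
Let $\alpha\in(0,2]$ and assume (A1) and (A2). Let $\hat t$ be any measurable function of $y_1,\dots,y_n$ with $\gamma_\alpha\hat t\norm{\x}_{2,\alpha}\pto c_\alpha$, where $c_\alpha\in\mathbb{R}\setminus\{0\}$ and $\varphi_0(\rho_\alpha c_\alpha)\neq0$. Then
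\begin{align}
\sqrt{n}\left(\frac{\hat v_\alpha(\hat t)}{\norm{\x}_{2,\alpha}^\alpha}-1\right)\dto N\big(0,\theta_\alpha(c_\alpha,\rho_\alpha)\big),
\end{align}
where
\begin{align}
\theta_\alpha(c,\rho)=\frac{1}{|c|^{2\alpha}}\left(\frac{\exp(2|c|^\alpha)}{2\varphi_0(\rho|c|)^2}+\frac{\varphi_0(2\rho|c|)}{2\varphi_0(\rho|c|)^2}\exp\big((2-2^\alpha)|c|^\alpha\big)-1\right). \label{theta}
\end{align}
Moreover, $\theta_\alpha(c_\alpha,\rho_\alpha)>0$.
\end{theorem}

The frequency used in \cite{zy} is the pilot value of \cite{l2},
\[
\tp=\min\left\{\frac{1}{\mathrm{median}(|y_1|,\dots,|y_n|)},\frac{\eta_0}{\sigma}\right\},
\]
where $\eta_0>0$ is fixed so that $\varphi_0>1/2$ on $[0,\eta_0]$. We abbreviate
\[
\hat v_\alpha=\hat v_\alpha(\tp),\qquad
\hat c_\alpha=\gamma_\alpha\tp\hat v_\alpha^{1/\alpha},\qquad
\hat\rho_\alpha=\frac{\sigma}{\gamma_\alpha\hat v_\alpha^{1/\alpha}},\qquad
\hat\theta_\alpha=\theta_\alpha(\hat c_\alpha,\hat\rho_\alpha).
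\]

\begin{cor}\label{c:main}
Assume (A1) and (A2). Then $\tp$ satisfies the hypotheses of Theorem \ref{t:main} with $c_\alpha=\min\{1/\mu_\alpha,\eta_0/\rho_\alpha\}$, where $\mu_\alpha$ is the median of $|S_1+\rho_\alpha\varepsilon_1|$. Furthermore, $\hat\theta_\alpha\pto\theta_\alpha(c_\alpha,\rho_\alpha)$ and
\begin{align}
\sqrt{\frac{n}{\hat\theta_\alpha}}\left(\frac{\hat v_\alpha}{\norm{\x}_{2,\alpha}^\alpha}-1\right)\dto N(0,1). \label{stud}
\end{align}
The interval with endpoints $\big(1\pm z_{1-\beta/2}(\hat\theta_\alpha/n)^{1/2}\big)\hat v_\alpha$ contains $\norm{\x}_{2,\alpha}^\alpha$ with probability tending to $1-\beta$.
\end{cor}

To estimate $k_\alpha(\x)$, take two independent sets of measurements, of sizes $n_\alpha$ and $n_1$, with stability indices $\alpha$ and $1$. Put
\begin{align}
\hat k_\alpha(\x)=\frac{\hat v_\alpha^{1/(1-\alpha)}}{\hat v_1^{\alpha/(1-\alpha)}},\qquad
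\pi_\alpha=\frac{n_\alpha}{n_1+n_\alpha},\qquad
\hat w_\alpha=\frac{1}{(1-\alpha)^2}\left(\frac{\hat\theta_\alpha}{\pi_\alpha}+\frac{\alpha^2\hat\theta_1}{1-\pi_\alpha}\right).
\end{align}
We then recover Theorem 2 of \cite{zy}.

\begin{theorem}\label{t:k}
Let $\alpha\in(0,2]\setminus\{1\}$. Suppose that both sets of measurements satisfy (A1) and (A2), and that $n_1,n_\alpha\to\infty$ with $\pi_\alpha\to\bar\pi_\alpha\in(0,1)$. Then
\begin{align}
\sqrt{\frac{n_1+n_\alpha}{\hat w_\alpha}}\left(\frac{\hat k_\alpha(\x)}{k_\alpha(\x)}-1\right)\dto N(0,1). \label{kclt}
\end{align}
The interval with endpoints $\big(1\pm z_{1-\beta/2}(\hat w_\alpha/(n_1+n_\alpha))^{1/2}\big)\hat k_\alpha(\x)$ contains $k_\alpha(\x)$ with probability tending to $1-\beta$.
\end{theorem}

\begin{remark}
No rate of convergence is required of the frequency, of $\rho_{\alpha,n}$ or of $\pi_\alpha$. Lemma \ref{l:key} applies directly to triangular arrays, so the data never have to be compared with a sample from the limiting law.
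\end{remark}

\subsection{Estimating \texorpdfstring{$\norm{\cdot}_{2,0}$}{the Number of Non-zero Blocks} with Small \texorpdfstring{$\alpha$}{alpha}}

The block dynamic range $\mathrm{BDNR}(\x)$ is the ratio of the largest to the smallest $\ell_2$ norm among the non-zero blocks of $\x$.

\begin{theorem}\label{t:zero}
For $\alpha\in(0,1)$, $\x\neq\mathbf{0}$ and any real number $\tilde k$,
\begin{align}
\left|\frac{\tilde k}{\norm{\x}_{2,0}}-1\right|\leq\left|\frac{\tilde k}{k_\alpha(\x)}-1\right|+\alpha\ln\mathrm{BDNR}(\x).
\end{align}
\end{theorem}

\begin{remark}
This implies Theorem 3 of \cite{zy}, in which the last term is $\frac{\alpha}{1-\alpha}\big(\ln\mathrm{BDNR}(\x)+\alpha\ln\norm{\x}_{2,0}\big)$.
\end{remark}

\section{Conclusion}

We proved the asymptotic normality of the block sparsity estimator from the characteristic function of the Gamma law, H\"older's inequality, an exponential moment bound and the scalar CLT. With blocks of length one, the same proof applies to the estimator of \cite{l2}.

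Lemma \ref{l:key} uses neither stability nor symmetry, so it is available for other estimators that evaluate an empirical characteristic function at an estimated frequency. Like \cite{zy}, we have treated $\sigma$ and $\varphi_0$ as known, and we have not addressed their estimation.

\section*{Appendix\quad Proofs}

The first two proofs make up the complete proof of the main theorem.

\bigskip\noindent
{\bf Proof of Lemma \ref{l:key}.} Fix an integer $M\geq\max\{3,4/r\}$, and put $b=2/M$ and $q=M/(M-1)$. Let $F(y)=(1+y^2)^{b/2}$. Since $2b\leq r$, we have $K:=\sup_nEF(Y_1)^2<\infty$.

\medskip\noindent
\emph{Step 1: moving the frequency into a kernel.} Let $g(s)=s^{b-1}e^{-s}/\Gamma(b)$ for $s>0$, and $g(s)=0$ otherwise. This is the Gamma density, and $\int e^{\ii sy}g(s)\,ds=(1-\ii y)^{-b}$. Hence, for all real $h$ and $y$,
\[
\cos\big((c+h)y\big)=\int_{\mathbb{R}}f_s(y)\,g(s-h)\,ds,\qquad
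\text{where}\quad f_s(y)=\mathrm{Re}\big[(1-\ii y)^be^{\ii(c+s)y}\big].
\]
Put $X_i(s)=n^{-1/2}\big(f_s(Y_i)-Ef_s(Y_i)\big)$ and $T_n(s)=\sum_{i=1}^nX_i(s)$. As $|f_s|\leq F$, Fubini's theorem gives, for all $h$ simultaneously,
\begin{align}
Z_n(c+h)=\int_{\mathbb{R}}T_n(s)\,g(s-h)\,ds. \label{rep}
\end{align}

\noindent
\emph{Step 2: H\"older's inequality.} The function $G(s)=e^{s/M}g(s)$ belongs to $L^q(\mathbb{R})$, because it decays exponentially and $(1-b)q=(M-2)/(M-1)<1$. For $|h|\leq1$, (\ref{rep}) yields
\[
Z_n(c+h)-Z_n(c)=\int_{-1}^\infty T_n(s)e^{-s/M}\big(e^{h/M}G(s-h)-G(s)\big)\,ds,
\]
and therefore
\begin{align}
|Z_n(c+h)-Z_n(c)|\leq J_n^{1/M}\omega(h), \label{holder}
\end{align}
where
\[
J_n=\int_{-1}^\infty|T_n(s)|^Me^{-s}\,ds,\qquad
\omega(h)=\big\lVert e^{h/M}G(\cdot-h)-G\big\rVert_{L^q}.
\]
The function $\omega$ is non-random and does not depend on $n$. Since translation is continuous in $L^q$, $\omega(h)\to0$ as $h\to0$. Inequality (\ref{holder}) holds for every outcome and every $|h|\leq1$, so we may take $h=u_n-c$ on an event of probability tending to one. It remains to show that $J_n=O_p(1)$.

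\medskip\noindent
\emph{Step 3: a bound at one point.} For every real $z$,
\begin{align}
e^{z-z^2}\leq1+z+z^2, \label{num}
\end{align}
because $e^{z^2-z}(1+z+z^2)\geq(1-z+z^2)(1+z+z^2)=1+z^2+z^4\geq1$. Let
\[
V_n=\frac1n\sum_{i=1}^n\big(F(Y_i)+EF(Y_i)\big)^2.
\]
Then $EV_n\leq4K$, and $\sum_iX_i(s)^2\leq V_n$ for every $s$. For fixed $s$ the $X_i(s)$ are independent and centered, so (\ref{num}) gives
\[
Ee^{\pm T_n(s)-V_n}\leq\prod_{i=1}^nEe^{\pm X_i(s)-X_i(s)^2}\leq\prod_{i=1}^n\big(1+EX_i(s)^2\big)\leq e^{4K}.
\]
Using $|z|^M\leq M!\,(e^z+e^{-z})$ and integrating in $s$, we obtain $E[e^{-V_n}J_n]\leq2\,M!\,e^{4K+1}$. By Markov's inequality, both $V_n$ and $e^{-V_n}J_n$ are $O_p(1)$. Hence $J_n=O_p(1)$. \qed

\bigskip\noindent
{\bf Proof of Theorem \ref{t:main}.} Write $c=c_\alpha$, $\rho=\rho_\alpha$ and $u_n=\gamma_\alpha\hat t\norm{\x}_{2,\alpha}$, and form $Z_n$ from the variables (\ref{scaled}). Let $\psi(u)=e^{-|u|^\alpha}\varphi_0(\rho u)$, which is the characteristic function of $Y_*=S_1+\rho\varepsilon_1$ and the pointwise limit of $\psi_n$.

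We first check the hypothesis of Lemma \ref{l:key}. Decreasing $r$ in (A1), we may assume that $r<\min\{\alpha,1\}$. By scaling, $|z|^r=C_r\int_0^\infty(1-\cos uz)u^{-1-r}\,du$ with a constant $C_r\in(0,\infty)$. Thus
\[
E|S_1|^r=C_r\int_0^\infty\big(1-e^{-u^\alpha}\big)u^{-1-r}\,du<\infty,
\]
and $E|Y_1|^r\leq E|S_1|^r+\rho_{\alpha,n}^rE|\varepsilon_1|^r$ is bounded in $n$.

Next, the identity $2\cos^2z=1+\cos2z$ gives
\[
\mathrm{Var}\cos(cY_1)=\frac{1+\psi_n(2c)}{2}-\psi_n(c)^2\longrightarrow
\tau^2:=\frac{1+\psi(2c)}{2}-\psi(c)^2=\mathrm{Var}\cos(cY_*).
\]
Since $\psi$ is integrable, $Y_*$ has a density. As $c\neq0$, the variable $\cos(cY_*)$ is not almost surely constant, so $\tau^2>0$. The cosines are bounded, so Lindeberg's CLT gives $Z_n(c)\dto N(0,\tau^2)$. By Lemma \ref{l:key}, also $Z_n(u_n)\dto N(0,\tau^2)$.

Finally, $u_n\pto c\neq0$, and $\psi_n(u_n)\pto\psi(c)\neq0$ by (\ref{cf}) and the continuity of $\varphi_0$. We have $\sigma\hat t=\rho_{\alpha,n}u_n$ and $n^{-1}\sum_i\cos(\hat ty_i)=\psi_n(u_n)+n^{-1/2}Z_n(u_n)$. Substituting into (\ref{est}), we get, with probability tending to one,
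\[
\frac{\hat v_\alpha(\hat t)}{\norm{\x}_{2,\alpha}^\alpha}-1
=-\frac{1}{|u_n|^\alpha}\ln\left|1+\frac{Z_n(u_n)}{\sqrt n\,\psi_n(u_n)}\right|.
\]
Since $\ln|1+z|=z+O(z^2)$ as $z\to0$, Slutsky's lemma shows that $\sqrt n$ times this quantity converges to a centered normal law with variance $\tau^2/(|c|^{2\alpha}\psi(c)^2)>0$. Inserting the formula for $\psi$ turns this variance into (\ref{theta}). \qed

\bigskip\noindent
{\bf Proof of Corollary \ref{c:main}.} By Remark \ref{r:mix}, $Y_*=S_1+\rho_\alpha\varepsilon_1$ has an everywhere positive density. So $H(z)=P(|Y_*|\leq z)$ is continuous and strictly increasing on $[0,\infty)$ with $H(0)=0$, and the median $\mu_\alpha$ is unique and positive. For fixed $z$, the fraction of indices $i$ with $|Y_i|\leq z$ has mean tending to $H(z)$ and variance at most $1/n$, so it tends to $H(z)$ in probability. Taking $z=\mu_\alpha\pm\delta$ with $\delta>0$ small shows that $\mathrm{median}(|Y_1|,\dots,|Y_n|)\pto\mu_\alpha$. Hence
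\[
u_n:=\gamma_\alpha\tp\norm{\x}_{2,\alpha}
=\min\left\{\frac{1}{\mathrm{median}(|Y_1|,\dots,|Y_n|)},\frac{\eta_0}{\rho_{\alpha,n}}\right\}\pto c_\alpha\in(0,\infty).
\]
Also $\varphi_0(\rho_\alpha c_\alpha)>1/2$, because $0\leq\rho_\alpha c_\alpha\leq\eta_0$. Thus Theorem \ref{t:main} applies.

In particular $R_\alpha:=\hat v_\alpha/\norm{\x}_{2,\alpha}^\alpha\pto1$. It follows that $\hat c_\alpha=u_nR_\alpha^{1/\alpha}\pto c_\alpha$ and $\hat\rho_\alpha=\rho_{\alpha,n}R_\alpha^{-1/\alpha}\pto\rho_\alpha$. As $\theta_\alpha$ is continuous at $(c_\alpha,\rho_\alpha)$, we get $\hat\theta_\alpha\pto\theta_\alpha(c_\alpha,\rho_\alpha)>0$, and (\ref{stud}) follows from Slutsky's lemma. When $R_\alpha$ and $\hat\theta_\alpha$ are positive, the interval contains $\norm{\x}_{2,\alpha}^\alpha$ exactly when $(n/\hat\theta_\alpha)^{1/2}|R_\alpha-1|/R_\alpha\leq z_{1-\beta/2}$. The probability of this event tends to $1-\beta$. \qed

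\bigskip\noindent
{\bf Proof of Theorem \ref{t:k}.} Define $R_\alpha$ and $R_1$ as in the preceding proof. With probability tending to one both are positive, and then
\[
\sqrt{n_1+n_\alpha}\,\ln\frac{\hat k_\alpha(\x)}{k_\alpha(\x)}
=\frac{1}{1-\alpha}\left(\frac{\sqrt{n_\alpha}\ln R_\alpha}{\sqrt{\pi_\alpha}}-\alpha\frac{\sqrt{n_1}\ln R_1}{\sqrt{1-\pi_\alpha}}\right).
\]
The two numerators in the parentheses are independent. By Theorem \ref{t:main} and Corollary \ref{c:main}, they converge to centered normal laws with variances $\theta_\alpha(c_\alpha,\rho_\alpha)$ and $\theta_1(c_1,\rho_1)$. So the left-hand side converges to $N(0,w_\alpha)$, where
\[
w_\alpha=\frac{1}{(1-\alpha)^2}\left(\frac{\theta_\alpha(c_\alpha,\rho_\alpha)}{\bar\pi_\alpha}+\frac{\alpha^2\theta_1(c_1,\rho_1)}{1-\bar\pi_\alpha}\right)>0.
\]
Corollary \ref{c:main} also gives $\hat w_\alpha\pto w_\alpha$. Now (\ref{kclt}) follows from $e^z-1=z+O(z^2)$ and Slutsky's lemma, and the coverage probability is obtained as before. \qed

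\bigskip\noindent
{\bf Proof of Theorem \ref{t:zero}.} Write $k_0=\norm{\x}_{2,0}$, $k_\alpha=k_\alpha(\x)$ and $B=\mathrm{BDNR}(\x)$. These quantities are scale-invariant, so we may assume that the norms $\lambda_1,\dots,\lambda_{k_0}$ of the non-zero blocks lie in $[1/B,1]$. Then $\sum_j\lambda_j\leq\sum_j\lambda_j^\alpha\leq k_0^{1-\alpha}(\sum_j\lambda_j)^\alpha$, the second inequality being H\"older's. Consequently
\[
k_0\geq k_\alpha=\frac{(\sum_j\lambda_j^\alpha)^{1/(1-\alpha)}}{(\sum_j\lambda_j)^{\alpha/(1-\alpha)}}
\geq\sum_j\lambda_j^\alpha\geq k_0B^{-\alpha}\geq k_0(1-\alpha\ln B).
\]
The claim follows by applying the triangle inequality to
\[
\frac{\tilde k}{k_0}-1=\frac{k_\alpha}{k_0}\left(\frac{\tilde k}{k_\alpha}-1\right)-\left(1-\frac{k_\alpha}{k_0}\right)
\]
and using $0\leq1-k_\alpha/k_0\leq\alpha\ln B$. \qed

\end{document}
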